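# An Iterated-Logarithm Law for Parsimonious Watermarking of LQG Systems against Intermittent Sensor Spoofing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parsimonious watermarking policy saves control cost by probing the plant mainly after the data look suspicious. This presumes that the attacker stays to be probed. We determine what any policy can achieve when the attacker may come and go. The plant is a partially observed linear quadratic Gaussian (LQG) system with $CB\ne0$, run for $T$ steps. The attacker knows the policy and all past measurements and watermarks, but not the current ones. Each of its intrusions overwrites $d$ consecutive samples. We fix $d$ and a budget $\varepsilon$ on the increase in average control cost, and let the false alarm probability $\alpha$ vanish with $\log(1/\alpha)=T^{o(1)}$.

We prove that the minimax probability that the attacker launches $2\theta\log^{(d)}(T)/(\kappa_d\varepsilon)$ intrusions before it is stopped converges to $\exp(-\theta)$. Here $\log^{(d)}$ is the $d$-fold iterated logarithm, and $\kappa_d$ is the value of a one-step problem, in closed form when $CB$ has rank one. The limit is attained by rare pulses that escalate on evidence, with amplitudes that grow with $T$. Watermarks that ignore the data concede order $\log(T)/\varepsilon$ intrusions for every $d$. Gaussian watermarks of fixed covariance concede a power of $T$, however they are switched and whichever detector is used. We also find the exact trade-off among finitely many values of $d$ and, for stable plants with $\alpha\ge1/T$, the minimax order of the undetected distortion energy.

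## I. Introduction

Cyber-physical systems close their control loops over networks, and a controller that receives false measurements can damage its own plant. The Stuxnet attack showed that plausible false data can conceal such damage for a long time [2]. Physical watermarking is a standard defence. The controller adds a private random signal to its input and checks that the measurements respond. The price is a higher control cost, which is paid even if no attack ever occurs.

Naha, Teixeira, Ahlén and Dey [1] proposed to pay this price parsimoniously. They switch a Gaussian watermark on only while the posterior probability of an attack exceeds a threshold. In their simulations this removes about 99% of the extra cost and moderately increases the detection delay. Their attack, once started, continues until it is detected.

A real attacker can forge a few samples, withdraw, and return when the suspicion has faded. Detection delay says little about such an attacker. What matters is how many intrusions it can make before an alarm. This paper finds the asymptotically exact trade-off between that number and the control cost, over all causal watermarking policies and detectors.

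### A. Related Work

Physical watermarking was introduced in [3], and stationary Gaussian watermarks were optimized in [4]. Satchidanandan and Kumar [5] showed for several classes of linear systems that an attacker who passes their asymptotic tests can add only distortion of zero average power. Their attacker may read the current measurement, so it is stronger than ours in that respect. Finite-sample tests appear in [6] and sequential tests in [7]. Other designs include periodic schedules against discontinuous replay [8], Bernoulli–Gaussian watermarks [9], and watermarks tuned by reinforcement learning [10]. These works analyse or optimize particular families of watermarks. We know of no converse for intermittent attacks that covers all causal policies.

For permanent changes, quickest detection with costly observations is studied in [11], [12]. The closest work on transient changes is by Chandar and Tchamkerten [13]. They detect one transient, whose length is logarithmic in the horizon, through confirmation phases with increasing sampling rates. Castro and Tánczos [14] show that the benefit of adaptive sensing depends on how fast a sparse signal moves.

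We borrow several ideas. Staged confirmation comes from [13] and from distilled sensing [15]. Iterated logarithms are known to govern other problems with few adaptive rounds [16]. The $\sqrt{2\log T}$ threshold and the truncated second moment method come from sparse mixture detection [17], [18]. Our problem differs in that an adversary chooses both the times and the values of the anomalies. It can react to the defender and try to guess the probe, and each forgery propagates through the Kalman filter.

### B. Contributions

The results concern the model of Section II, with $d$ and $\varepsilon$ fixed, $T\to\infty$ and $\alpha\to0$.

1. For $\log(1/\alpha)=T^{o(1)}$, we find the minimax limit law of the number of intrusions, including its constant (Theorem 1).
2. We quantify the value of evidence-based watermarking. An attacker that observes nothing can make order $\log^{(d)}(T)/\varepsilon$ undetected intrusions against any policy. It can make order $\log(T)/\varepsilon$ against watermarks that ignore the data. It can make a power of $T$ against switched Gaussian watermarks of fixed covariance, including those of [1] (Theorem 2).
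3. When $d$ is only known to lie in a finite set, we show that the budgets needed for its possible values add exactly, in the regime of Theorem 1 (Theorem 3).
4. For stable plants and $\alpha\ge1/T$, we show that the minimax undetected distortion energy has order $\log(T)\log^{(d)}(T)/\varepsilon$ (Theorem 4).

Section II gives the model, Section III the policy and Section IV the theorems. Section V contains an example and Section VI concludes. Proofs are in the appendices.

### C. Notations

We write $|v|$ for the Euclidean norm and $|v|_M^2=v^\top Mv$. For the innovation covariance $\Sigma$, we write $\|v\|=|v|_{\Sigma^{-1}}$, with inner product $\langle\cdot,\cdot\rangle$. We put $\ell_0=T$ and $\ell_j=\log\ell_{j-1}=\log^{(j)}T$. Probability and expectation without attack are $\mathbb P_0$ and $\mathbb E_0$. The letter $c$ denotes a positive constant that depends only on the plant, the cost weights and $d$. Its value may change from line to line.

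## II. System Model

### A. System model during normal operation

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^m, \tag{1}$$

with independent white noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. The matrices $Q,R$ and the state and input weights $W,U$ are positive definite. We assume that $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $G:=CB\neq0$.

Let $P$ and $S$ be the stabilizing solutions of

$$P=APA^\top+Q-APC^\top\Sigma^{-1}CPA^\top,\qquad \Sigma=CPC^\top+R,$$

$$S=A^\top SA+W-A^\top SBH^{-1}B^\top SA,\qquad H=B^\top SB+U.$$

Put $K=PC^\top\Sigma^{-1}$ and $L=-H^{-1}B^\top SA$. Both $A+BL$ and $\bar A:=A(I-KC)$ are Schur stable. The filter starts in steady state: $\hat x_{0|0}=0$, and $x_0\sim\mathcal N(0,(I-KC)P)$ is independent of the noises.

For $1\le k\le T$ the controller receives $z_k$, which equals $y_k$ in normal operation, and runs

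$$\begin{aligned}u_{k-1}&=L\hat x_{k-1|k-1}+e_k, & \hat x_{k|k-1}&=(A+BL)\hat x_{k-1|k-1}+Be_k,\\ \nu_k&=z_k-C\hat x_{k|k-1}, & \hat x_{k|k}&=\hat x_{k|k-1}+K\nu_k.\end{aligned}\tag{2}$$

The watermark $e_k$ is indexed by the first sample that it affects.

A *policy* has a private random seed $\omega$, independent of $x_0$ and the noises. It chooses $e_k$ as an arbitrary measurable function of $(\omega,z_1,\dots,z_{k-1})$, so every causal randomized controller has the form (2). It also has an alarm time $\tau\in\{1,\dots,T,\infty\}$, which is a stopping time for $\omega$ and the received data. For bookkeeping, the loop continues after an alarm.

Let $\gamma_k$ be the innovation of a Kalman filter that is fed the true outputs and the actual inputs. It depends only on $x_0$ and the noises, so the $\gamma_k$ are iid $\mathcal N(0,\Sigma)$ with or without an attack. In normal operation $\nu_k=\gamma_k$.

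Consider the $T$-step LQG cost with terminal weight $S$. Completing squares writes it as a constant plus $\sum_k\mathbb E_0|u_k-Lx_k|_H^2$. The filtering error is independent of the controller's information, so the increase in cost per step is

$$\Delta LQG=\frac1T\sum_{k=1}^T\mathbb E_0|e_k|_H^2. \tag{3}$$

### B. Attack Model

As in the spoofing mechanism described in [1], the attacker overpowers the sensor's transmission. An attacker with *hold time* $d\ge1$ obeys the following rules.

1. It knows the system and the policy. Its choices at time $k$ may depend on its own independent seed and on $(y_j,z_j,e_j)_{j<k}$.
2. At any time $k$ it may *launch an intrusion*. It must then overwrite samples $k,\dots,k+d-1$, as far as the horizon permits. It chooses their values adaptively, subject to rule 1.
3. Intrusions may overlap. A sample that belongs to no intrusion is delivered intact.

For $d=1$ the attacker can forge any set of samples. A larger $d$ models an attacker that must capture a whole frame or needs time to release the channel. The permanent autoregressive attack of [1] and permanent replay attacks are allowed for every $d$, by launching at every step.

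**Remark 1.** The forged packet is sent at the same time as the true one, so it cannot depend on $y_k$. A restriction of this kind is needed for counting forgeries, since otherwise the attacker could overwrite $y_k$ by itself.

Let $\Delta_k=z_k-y_k$, and let $\tilde x_k$ be $\hat x_{k|k-1}$ minus the prediction of the filter that is fed the true outputs. Then $\tilde x_1=0$ and

$$\tilde x_{k+1}=A\tilde x_k+AK(\nu_k-\gamma_k),\qquad \nu_k-\gamma_k=\Delta_k-C\tilde x_k. \tag{4}$$

Solving (4) gives

$$\nu_k=\gamma_k+\sum_{s\le k}F_{k-s}\Delta_s,\qquad F_0=I,\quad F_j=-C\bar A^{j-1}AK\quad(j\ge1). \tag{5}$$

Define

$$\Omega_J=\sum_{j=0}^JF_j^\top\Sigma^{-1}F_j,\qquad \Omega=\lim_{J\to\infty}\Omega_J.$$

The matrix $\Sigma^{-1}$ is the precision with which a sample can be checked against the past. The matrix $\Omega$ is the precision when intact future samples are also used.

## III. Proposed Detection Strategy

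### A. Problem formulation

Let $\mathcal U_T$ be the set of policies with

$$\Delta LQG\le\varepsilon,\qquad \mathbb P_0(\tau\le T)\le\alpha.$$

**Exposure:** $X$ is the number of intrusions launched at times $k\le\min(\tau,T)$. At most $dX$ samples are forged up to the alarm.

**Minimax miss probability:**

$$PM_{T,d}(N)=\inf_{\mathcal U_T}\ \sup_{\text{attackers with hold time }d}\mathbb P(X\ge N).$$

We consider false alarm levels $\alpha=\alpha_T$ that satisfy

$$\alpha\to0,\qquad \log(1/\alpha)=T^{o(1)}. \tag{6}$$

### B. Design of the pulses

By (2), a forged sample produces the innovation

$$\nu_k=b_k-Ge_k,\qquad b_k=z_k-C(A+BL)\hat x_{k-1|k-1}. \tag{7}$$

The vector $b_k$ is the attacker's guess of the response to the watermark. A good pulse is cheap and hard to guess. For $M>0$ and a random input vector $\xi$, define

$$\pi_M(\xi)=\inf_{b\in\mathbb R^m}\mathbb P(|G\xi-b|_M>1),\qquad \kappa(M)=\sup_{0<\mathbb E|\xi|^2<\infty}\frac{\pi_M(\xi)}{\mathbb E|\xi|_H^2}. \tag{8}$$

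The quantity $1-\pi_M$ is Lévy's concentration function. By scaling, every square-integrable $\xi$ and every $r>0$ satisfy

$$\inf_b\mathbb P(|G\xi-b|_M>r)\le\kappa(M)\,\mathbb E|\xi|_H^2/r^2. \tag{9}$$

Set $M_1=\Omega$, set $M_d=\Sigma^{-1}$ for $d\ge2$, and put $\kappa_d=\kappa(M_d)$.

**Lemma 1.** *Let $\lambda$ be the largest eigenvalue of $H^{-1}G^\top MG$. Then $\lambda/2\le\kappa(M)\le\lambda$. If $G$ has rank one, then $\kappa(M)=\lambda/2$.*

The rank-one case is a form of the classical inequality between variance and concentration [19].

**Lemma 2.** *For each $\delta\in(0,1)$ there are a symmetric random vector $\xi$, with $\sigma_\xi^2:=\mathbb E|\xi|_H^2\in(0,\infty)$, and a number $\pi\ge(1-\delta)\kappa_d\sigma_\xi^2$ with the following property. If $d\ge2$, then $\mathbb P(\|G\xi-b\|>1)\ge\pi$ for all $b$. If $d=1$, there are $J\ge1$ and $\eta>0$ such that*

$$\mathbb P\big(\|G\xi-b\|>\eta,\ |G\xi-b'|_{\Omega_J}>1+\eta\big)\ge\pi\quad\text{for all }b,b'. \tag{10}$$

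*Proof.* Both lemmas are proved in Appendix A. ∎

### C. The escalation policy

Fix $\delta$, and take $\xi,\pi,J,\eta$ from Lemma 2. Put

$$r_0^2=4\log(T/\alpha)+2m,\qquad r_j^2=2(1+\delta)\ell_j\quad(1\le j\le d),\qquad q=\frac{\varepsilon}{\sigma_\xi^2r_d^2+1}.$$

The detector is a plain $\chi^2$ test: $\tau$ is the first $k$ with $\|\nu_k\|>r_0$.

Fix an input direction $u^\circ$ with $\|Gu^\circ\|=1$. A *probe of level $j$* is the watermark $e_k=\delta^{-1}r_jV_ku^\circ$, where $V_k$ is uniform on $[-1,1]$. It satisfies

$$\mathbb P(\|b-Ge_k\|\le r_j)\le\delta\quad\text{for all }b. \tag{11}$$

All random draws are fresh at each step. The policy starts *idle*. When idle, it issues a *challenge* $e_k=r_d\xi_k$ with probability $q$, where $\xi_k$ is a copy of $\xi$. Otherwise it sets $e_k=0$. *Mode 0* is absorbing and applies a level-0 probe at every step. The transitions are as follows.

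**Case $d\ge2$.** A challenge with $\|\nu_k\|>r_d$ leads to mode $d-1$. In mode $j\in\{1,\dots,d-1\}$ the policy applies one probe of level $j$. It then moves to mode $j-1$ if $\|\nu_k\|>r_j$, and becomes idle otherwise.

**Case $d=1$.** A challenge at time $t$ with $\|\nu_t\|>\eta r_1$ starts a *watch*, in which the next $J$ samples receive level-0 probes. The policy then computes

$$\hat\Delta_t=\Omega_J^{-1}\sum_{j=0}^JF_j^\top\Sigma^{-1}\nu_{t+j}. \tag{12}$$

It moves to mode 0 if $|\hat\Delta_t|_{\Omega_J}>r_1$, and becomes idle otherwise.

The watch leaves the attacker two bad options. If it withdraws, the true samples that follow expose the forgery through (12). If it forges again to cover up, it meets a probe.

**Lemma 3.** *Fix $d,\varepsilon,\delta$ and assume (6). For large $T$ the escalation policy belongs to $\mathcal U_T$. Uniformly over attackers with hold time $d$ and integers $N\ge0$,*

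$$\mathbb P(X>N+d)\le(1-q\pi)^N+d\delta+o(1). \tag{13}$$

*Proof.* See Appendix B. ∎

### D. Computational complexity

Besides the Kalman filter, each step needs one quadratic form, a few comparisons and fresh random draws. For $d=1$, a watch also accumulates the sum (12). No attack model or dynamic program is needed.

## IV. Derivation of the Minimax Exposure

### A. The limit law

**Theorem 1.** *Fix $d\ge1$, $\varepsilon>0$ and $\theta>0$, and assume (6). Then*

$$\lim_{T\to\infty}PM_{T,d}\!\left(\theta\,\frac{2\log^{(d)}T}{\kappa_d\,\varepsilon}\right)=\exp(-\theta). \tag{14}$$

*One sequence of escalation policies attains the limit for every $\theta$. The lower bound holds even if the attacker must avoid an alarm over the entire horizon.*

*Proof.* See Appendices C and D. ∎

The iterated logarithm has a simple origin. Evidence with log-likelihood ratio $s$ arises in normal operation with probability at most $\exp(-s)$. After seeing it, the defender can afford a pulse with about $\exp(s)$ times the usual energy, and essentially no more. Each additional forged sample therefore exponentiates the evidence once. An intrusion hidden among $T$ possible times needs evidence $\log T$ by its last sample, so its first sample must yield $\log^{(d)}T$.

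**Remark 2.** The limit does not depend on $\alpha$ within the range (6). Stricter false alarm requirements affect only the level-0 probes, whose nominal cost is negligible.

### B. Comparative Analysis

The *blind attacker* observes nothing and does not know the policy. It launches at random times drawn in advance and sends independent $\mathcal N(0,\Sigma)$ noise. Its launch rate is tuned to a target $N$, as specified in Appendix C. Let $PS(N)$ be the probability that it launches at least $N$ intrusions and no alarm is ever raised.

**Theorem 2.** *Fix $d$, $\varepsilon$ and $\theta>0$. Let $\alpha\to0$, and take any sequence of policies in $\mathcal U_T$.*

*(a) In all cases, $\liminf PS(\theta\ell_d/\varepsilon)\ge\exp(-c\theta)$.*

*(b) If each $e_k$ is a function of $\omega$ alone, then $\liminf PS(\theta\ell_1/\varepsilon)\ge\exp(-c\theta)$.*

*(c) Suppose that $|e_k|\le\bar e_k(\omega)$ for all received data, where $\mathbb E\exp(\bar e_k^2/\sigma^2)\le2$ and $\sigma$ does not depend on $k$ or $T$. Then $PS(T^a)\to1$ for some $a>0$ that depends only on $\sigma$, $d$ and the system.*

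*Proof.* See Appendix E. ∎

Part (a) and Theorem 1 show that the order $\ell_d/\varepsilon$ is the same for blind and fully informed attackers. Part (c) covers stationary Gaussian watermarks of fixed covariance and every way of switching them on and off. This includes periodic schedules and the two-threshold policy of [1].

**Remark 3.** The order in (b) is attainable when $\alpha\ge1/T$. At each step, apply $\pm2r_0u^\circ$ with a fair sign, with probability $q'=\varepsilon/(4r_0^2|u^\circ|_H^2)$. By (7), each forged sample raises the alarm with conditional probability at least $q'/2$. In this range of $\alpha$, reacting to evidence therefore gains at most a constant factor when $d=1$. For $d\ge2$ it replaces $\log T$ by $\log^{(d)}T$.

### C. Unknown hold time

**Theorem 3.** *Fix $D\ge1$ and positive numbers $\varepsilon,\varepsilon_1,\dots,\varepsilon_D$, and assume (6). There is a sequence of policies in $\mathcal U_T$ such that, for all $d\le D$ and $\theta>0$,*

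$$\limsup_{T\to\infty}\ \sup_{\text{hold time }d}\mathbb P\!\left(X\ge\frac{2\theta\ell_d}{\kappa_d\varepsilon_d}\right)\le\exp(-\theta), \tag{15}$$

*if and only if $\varepsilon_1+\dots+\varepsilon_D\le\varepsilon$.*

*Proof.* See Appendix F. ∎

One policy can thus have the optimal order for all $d\le D$, but none has the optimal constant for two hold times.

### D. Undetected distortion

Let $DE=\sum_{k<\tau,\,k\le T}|z_k-y_k|^2$ be the distortion energy accepted before the alarm.

**Theorem 4.** *Let $A$ be Schur stable, and let $\alpha\to0$ with $\alpha\ge1/T$. Fix $d$, $\varepsilon$ and $\beta\in(0,1)$. There are $c_1,c_2>0$, depending only on $\beta$, $d$ and the system, such that the following hold for large $T$.*

*(a) Some policy in $\mathcal U_T$ has $\mathbb P(DE>c_2\ell_1\ell_d/\varepsilon)\le\beta$ against every attacker with hold time $d$.*

*(b) Against every policy in $\mathcal U_T$, some such attacker has $\mathbb P(DE\ge c_1\ell_1\ell_d/\varepsilon,\ \tau=\infty)\ge1-\beta$.*

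*Proof.* See Appendix G. ∎

## V. Numerical Example

Take the scalar system $A=B=C=Q=W=1$, $R=U=2$. Then $P=S=2$, $\Sigma=H=4$, $F_j=-2^{-j}$ for $j\ge1$, and $\Omega=1/3$. Lemma 1 gives $\kappa_1=1/24$ and $\kappa_d=1/32$ for $d\ge2$.

The optimal cost per step is 3, so a 10% budget is $\varepsilon=0.3$. The exposure scale in (14) is then $160\log T$ for $d=1$ and about $213\log\log T$ for $d=2$. At $T=10^9$ these are about 3300 and 650 intrusions. These numbers evaluate the leading terms only. Convergence may be slow, particularly for larger $d$.

## VI. Conclusion

We have found the asymptotically exact trade-off between watermarking cost and the number of intrusions by an attacker that cannot read the sample it overwrites. Parsimonious watermarking remains effective against an attacker who withdraws, provided that evidence controls the amplitude of the watermark. Switching a fixed Gaussian signal on and off is not enough. Finite-horizon corrections, hold times that grow with $T$, and a closed form for $\kappa_d$ in higher rank remain open.

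## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Taking $b=0$ and applying Markov's inequality gives $\kappa(M)\le\lambda$.

For the lower bound, choose $u$ with $|Gu|_M=1$ and $|u|_H^2=1/\lambda$. Let $\xi=\pm(1+s)u$ with a fair sign, where $s>0$. No unit ball contains both values of $G\xi$, so $\pi_M(\xi)\ge1/2$. Let $s\to0$.

If $G$ has rank one, write $G\xi=Yv$ with $v$ fixed and $|v|_M=1$. Then $Y^2\le\lambda|\xi|_H^2$. For $s\in[-1,1]$, the choice $b=sv$ gives

$$\pi_M(\xi)\le\mathbb P(Y>1+s)+\mathbb P(Y<-(1-s)).$$

Integrate against $2(1-|s|)\,ds$, which has total mass 2, and use $1-|s|\le1\pm s$. This gives

$$2\pi_M(\xi)\le\int_0^\infty2t\,\mathbb P(|Y|>t)\,dt=\mathbb EY^2\le\lambda\,\mathbb E|\xi|_H^2.$$

*Lemma 2.* Multiplying by an independent fair sign preserves the second moment and does not decrease $\pi_M$. Hence there is a symmetric $\xi_0$ whose ratio in (8), for $M=M_d$, is at least $(1-\delta/2)\kappa_d$. This settles $d\ge2$.

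For $d=1$, let $V$ be independent and uniform on $[-1,1]$, and put

$$\xi=(1+3s)\xi_0+sVu^\circ/|Gu^\circ|_\Omega.$$

For every $b'$, we have $|G\xi-b'|_\Omega>1+2s$ with probability at least $\pi_\Omega(\xi_0)$. For $J$ large enough, this event implies $|G\xi-b'|_{\Omega_J}>1+s$. Conditioning on $\xi_0$ gives $\mathbb P(\|G\xi-b\|\le\eta)\le\eta|Gu^\circ|_\Omega/s$.

Thus (10) holds for $\eta\le s$, with $\pi=\pi_\Omega(\xi_0)-\eta|Gu^\circ|_\Omega/s$. Choose $s$ small and then $\eta$ small. ∎

## Appendix B: Proof of Lemma 3

We use the Chernoff bound $\mathbb P(\chi_m^2>s)\le(1-2t)^{-m/2}\exp(-ts)$ for $0<t<1/2$.

*False alarms.* With $t=1/4$, each step raises a false alarm with probability at most $\alpha/T$.

*Cost.* For $1\le j\le d$, the same bound gives $\mathbb P(\chi_m^2>r_j^2)=O(\ell_{j-1}^{-1-\delta/2})$. Consider the probes triggered by one challenge under $\mathbb P_0$.

- Mode $j\in\{1,\dots,d-1\}$ is reached with probability $O(\ell_j^{-1-\delta/2})$ and costs $O(\ell_j)$.
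- A watch starts with probability $O(T^{-\eta^2/2})$ and costs $O(r_0^2)$.
- Mode 0 is reached with probability $O(T^{-1-\delta/2})$ and costs $O(Tr_0^2)$. For $d=1$ this uses $|\hat\Delta_t|_{\Omega_J}^2\sim\chi_m^2$.

Since $r_0^2=T^{o(1)}$, all these contributions are $o(1)$. For large $T$, a challenge and its probes therefore have expected energy at most $\sigma_\xi^2r_d^2+1$. The expected number of challenges is at most $qT$, so $\Delta LQG\le\varepsilon$.

*Exposure.* Let $\mathcal H_k$ be generated by the attacker's seed, the innovations $\gamma_j$ with $j<k$, and the defender's draws for samples before $k$. The mode, the launch decision and $b_k$ in (7) are $\mathcal H_k$-measurable. The draws for sample $k$ and the sequence $(\gamma_j)_{j\ge k}$ are independent of each other and of $\mathcal H_k$.

We call certain launches *hits*. Every launch made while the defender is not idle is a hit. Hits in the idle state are defined below, so that each launch at time $k$ is a hit with conditional probability at least $q\pi$ given $\mathcal H_k$. The probability that the first $N$ launches occur and include no hit is then at most $(1-q\pi)^N$. It remains to show that at most $d$ launches are counted after the first hit, except with probability $d\delta+o(1)$.

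Suppose $d\ge2$. An idle launch at $t$ is a hit if it meets a challenge and $\|\nu_t\|>r_d$. By (7) and Lemma 2, this has conditional probability at least $q\pi$.

Let the first hit be at $t$. Samples $t,\dots,t+d-1$ are all forged. By (11), the policy is in mode 0 by time $t+d$, except with probability $(d-1)\delta$. At most $d-1$ launches occur strictly between $t$ and $t+d$. The next launch raises the alarm except with probability $\delta$. If the horizon ends earlier, the count is only smaller.

Suppose $d=1$. If sample $t$ is forged and the next $J$ samples are intact, then (5) gives

$$\nu_{t+j}=\gamma_{t+j}+F_j(\nu_t-\gamma_t)+\sum_{s<t}(F_{t+j-s}-F_jF_{t-s})\Delta_s,\qquad 0\le j\le J.$$

In that case

$$\hat\Delta_t=\nu_t+\psi_t+\phi_t,\qquad \phi_t=\Omega_J^{-1}\sum_{j=0}^JF_j^\top\Sigma^{-1}\gamma_{t+j}-\gamma_t,$$

where $\psi_t$ is a fixed linear function of $(\Delta_s)_{s<t}$ and hence is $\mathcal H_t$-measurable. An idle launch is a hit if it meets a challenge and

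$$\|\nu_t\|>\eta r_1,\qquad|\nu_t+\psi_t|_{\Omega_J}>(1+\eta)r_1.$$

By (7) and (10), this has conditional probability at least $q\pi$.

Whether the first hit occurs at $t$ is determined by $\mathcal H_t$ and the draws for sample $t$. This event is therefore independent of $\phi_t$, which has a fixed Gaussian law (extend $\gamma$ beyond $T$ if needed). So at the first hit, $|\phi_t|_{\Omega_J}\le\eta r_1$ except with probability $o(1)$.

When this bound holds after an idle hit, the next forged sample falls either in the watch or in mode 0. In both cases it meets a level-0 probe. A non-idle hit itself meets such a probe. By (11), the probability that this probe occurs and fails to raise the alarm is at most $\delta$. ∎

## Appendix C: Lemmas for the Lower Bounds

We use two forging rules. Let $\zeta_k$ be fresh $\mathcal N(0,\Sigma)$ noise, and consider an intrusion launched at $t$.

- The *informed* rule sends $z_k=C(A+BL)\hat x_{k-1|k-1}+b_t^*\mathbf 1_{\{k=t\}}+\zeta_k$, where the vectors $b_t^*$ are deterministic.
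- The *blind* rule sends $z_k=\zeta_k$.

For $t\le k<t+d$ we then have $\nu_k=\mu_k+\zeta_k$, where respectively

$$\mu_k=b_t^*\mathbf 1_{\{k=t\}}-Ge_k\qquad\text{or}\qquad\mu_k=-C\hat x_{k|k-1}.$$

Given $\omega$, the sequences $z$ and $\nu$ determine each other causally. We therefore regard the policy as a function of $(\omega,\nu)$. We adjoin a sequence $g$ that, under $\mathbb P_0$, is iid $\mathcal N(0,\Sigma)$ and independent of $(\omega,\nu)$. Under attack, $g_k$ will be the true innovation hidden by a forged sample. Let $\mathcal F_k=\sigma(\omega,g,\nu_1,\dots,\nu_k)$. Note that $e_k$ is $\mathcal F_{k-1}$-measurable.

Put $n=\lceil\ell_1^2\rceil$ and $\bar n=\lfloor T/n\rfloor-1$. Write $\operatorname{avg}$ for the average over $1\le t\le n\bar n$, and note that $n\bar n\sim T$. For each such $t$, extend the shifts by

$$\mu_k=-C\bar A^{k-t-d}\sum_{s=t}^{t+d-1}A^{t+d-s}K(\nu_s-g_s),\qquad t+d\le k<t+n. \tag{16}$$

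By (4), this is the shift $-C\tilde x_k$ that the intrusion leaves behind if $\tilde x_t=0$. Define

$$\mathcal L_t=\prod_{k=t}^{t+n-1}\exp\big(\langle\mu_k,\nu_k\rangle-\tfrac12\|\mu_k\|^2\big),\qquad d\mathbb P_t=\mathcal L_t\,d\mathbb P_0.$$

Each $\mu_k$ is $\mathcal F_{k-1}$-measurable. Hence $\mathbb E_0[\mathcal L_t\mid\mathcal F_{t-1}]=1$, and $\mathbb P_t=\mathbb P_0$ on $\mathcal F_{t-1}$. Under $\mathbb P_t$, each $\zeta_k:=\nu_k-\mu_k$ in the block is $\mathcal N(0,\Sigma)$ and independent of $\mathcal F_{k-1}$.

The first lemma reduces many intrusions to one.

**Lemma 4.** *Let $N\to\infty$ and $\Lambda\ge1$ satisfy $N^2\Lambda n/T\to0$. Put $\bar h=\operatorname{avg}\mathbb P_t(\mathcal L_t>\Lambda)$. There is a random launch schedule, independent of the policy, such that for either rule and uniformly over $\mathcal U_T$,*

$$\mathbb P(X\ge N,\ \tau=\infty)\ge\exp\big(-(1+o(1))N\bar h\big)-\alpha-o(1).$$

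*Proof.* Draw $t_1$ uniformly from $\{1,\dots,n\}$, and put $t_i=t_1+(i-1)n$ for $i\le\bar n$. Launch at each $t_i$ independently with probability $f=(N+N^{2/3})/\bar n$. Then $f\to0$. By Chebyshev's inequality, there are at least $N$ launches with probability $1-o(1)$. We first condition on $t_1$.

*Step 1: the density of the attack.* Fix the set $\mathcal S$ of launch times. At a forged sample, let $\zeta_k$ be the attacker's noise and put $g_k=\gamma_k$. At an intact sample, put $\zeta_k=\gamma_k$ and let $g_k$ be an unused independent noise. Then $\zeta$ and $g$ are independent iid $\mathcal N(0,\Sigma)$ sequences, independent of $\omega$.

We have $\nu_k=\zeta_k+\mu_k'$, where $\mu_k'=\mu_k$ at forged samples and $\mu_k'=-C\tilde x_k$ at intact ones. By (4), $\tilde x_{k+1}$ equals $A\tilde x_k+AK(\nu_k-g_k)$ at forged samples and $\bar A\tilde x_k$ at intact ones. So $\mu_k'$ is $\mathcal F_{k-1}$-measurable, and the law of $(\omega,g,\nu)$ has $\mathbb P_0$-density

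$$\prod_{k\le T}\exp\big(\langle\mu_k',\nu_k\rangle-\tfrac12\|\mu_k'\|^2\big). \tag{17}$$

Let $\mathcal E=\{|\nu_k|,|g_k|\le T\text{ for all }k\}$, so that $\mathbb P_0(\mathcal E)\to1$. On $\mathcal E$, stability of $\bar A$ gives

$$|\tilde x_{t_i+n}|\le c\exp(-n/c)\,(|\tilde x_{t_i}|+T).$$

By induction, for large $T$ the mismatch is at most $T^{-3}$ at every block boundary.

Compare (17) with $\prod_{t\in\mathcal S}\mathcal L_t$ on $\mathcal E$. The shifts agree at forged samples. At intact samples they differ by $O(T^{-3})$, and both they and $\nu_k$ are $O(T)$. So the two log-densities differ by $O(1/T)$.

Each product $\prod_{t\in\mathcal S}\mathcal L_t$ has $\mathbb P_0$-mean one, and $|\mathcal S|<N$ has probability $o(1)$. Averaging over $\mathcal S$, with $\mathcal G=\mathcal E\cap\{\tau=\infty\}$, gives

$$\mathbb P(X\ge N,\ \tau=\infty\mid t_1)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal G}\prod_{i\le\bar n}(1-f+f\mathcal L_{t_i})\Big]-o(1). \tag{18}$$

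*Step 2: truncation.* Put

$$h_i=\mathbb E_0[\mathcal L_{t_i}\mathbf 1_{\{\mathcal L_{t_i}>\Lambda\}}\mid\mathcal F_{t_i-1}],\qquad Y_i=\mathcal L_{t_i}\mathbf 1_{\{\mathcal L_{t_i}\le\Lambda\}}-(1-h_i).$$

The $Y_i$ are martingale differences with conditional variance at most $\Lambda$. The product in (18) is at least $Z\prod_i(1-fh_i)$, where

$$Z=\prod_i\Big(1+\frac{fY_i}{1-fh_i}\Big).$$

Here $\mathbb E_0Z=1$, and for $f\le1/2$ we have $\mathbb E_0Z^2\le(1+4f^2\Lambda)^{\bar n}\to1$. Hence $\mathbb E_0|Z-1|\to0$. The right side of (18) is therefore at least

$$\mathbb E_0\prod_i(1-fh_i)-\alpha-o(1)\ \ge\ \mathbb E_0\exp\Big(-\frac f{1-f}\sum_ih_i\Big)-\alpha-o(1).$$

Average over $t_1$ and apply Jensen's inequality. Since $\mathbb E_0h_i=\mathbb P_{t_i}(\mathcal L_{t_i}>\Lambda)$ and $f\bar n\sim N$, the lemma follows. ∎

Now fix $t$. For the informed rule, put $a_1=|\mu_t|_{M_d}$. For the blind rule, put $a_1=c_0|\hat x_{t|t-1}|$, with a constant $c_0\ge1$ large enough that $a_1\ge|\mu_t|_{M_d}$. For $2\le i\le d$, put $a_i=|e_{t+i-1}|$. For $i<d$, let $\mathcal L^{(i)}$ be the product of the first $i$ factors of $\mathcal L_t$, and let $\mathcal L^{(d)}=\mathcal L_t$.

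**Lemma 5.** *There is a variable $\Xi\ge0$ with $\mathbb P_t(\Xi>s)\le c\exp(-s^2/c)$ such that*

$$\log\mathcal L^{(1)}\le\tfrac12(a_1+c\,\Xi)^2, \tag{19}$$

$$\log\mathcal L^{(i)}\le c\,(a_1+\dots+a_i+\Xi)^2,\qquad1\le i\le d. \tag{20}$$

*Proof.* A forged sample contributes at most $\frac12(\|\mu_k\|+\|\zeta_k\|)^2$ to $\log\mathcal L_t$.

The shifts (16) are $\mathcal F_{t+d-1}$-measurable. Let $\Gamma^2$ be the sum of their squared norms $\|\mu_k\|^2$. Together they contribute

$$\Gamma^2/2+\Gamma Z'\le\tfrac12(\Gamma+|Z'|)^2,$$

where $Z'$ is conditionally standard normal, or zero if $\Gamma=0$. Put $\Xi=|Z'|+\sum_{k=t}^{t+d-1}(|\zeta_k|+|g_k|)$. It has the stated tail.

For $d\ge2$, (19) is now immediate. For $d=1$, (16) reads $\mu_{t+j}=F_j(\mu_t+\zeta_t-g_t)$. Hence

$$(\|\mu_t\|^2+\Gamma^2)^{1/2}\le|\mu_t|_\Omega+|\zeta_t-g_t|_\Omega,$$

and (19) follows from the triangle inequality.

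For (20), we claim that $\|\mu_{t+i-1}\|\le c(a_1+\dots+a_i+\Xi)$ for $i\le d$. This is clear for the informed rule. For the blind rule it follows by iterating

$$\hat x_{k+1|k}=(A+BL)(\hat x_{k|k-1}+K\nu_k)+Be_{k+1} \tag{21}$$

with $\nu_k=\zeta_k-C\hat x_{k|k-1}$. Finally, (16) gives $\Gamma\le c(a_1+\dots+a_d+\Xi)$. ∎

The last lemma shows that no policy can escalate fast enough unless the first sample already gives strong evidence.

**Lemma 6.** *Fix $\delta\in(0,1)$ and take $\Lambda=T^{1-\delta/2}$. Uniformly over $\mathcal U_T$,*

$$\bar h\le\operatorname{avg}\mathbb P_0\big(a_1^2>2(1-\delta)\ell_d\big)+o(1/\ell_d).$$

*Proof.* Define

$$\mathcal B_0=\{\Xi^2>\eta_0\ell_d\},\qquad\mathcal B_1=\{a_1^2>2(1-\delta)\ell_d\},\qquad\mathcal B_i=\{a_i^2>\ell_{d-i+1}^{1-\delta/4}\}\quad(2\le i\le d).$$

For a small fixed $\eta_0>0$ and large $T$, outside $\mathcal B_0\cup\dots\cup\mathcal B_i$ we have

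$$\log\mathcal L^{(i)}\le(1-\delta/2)\ell_{d-i+1},\qquad\text{that is,}\qquad\mathcal L^{(i)}\le\ell_{d-i}^{1-\delta/2}. \tag{22}$$

For $i=1$ this follows from (19). For $i\ge2$, the right side of (20) is $o(\ell_{d-i+1})$. Taking $i=d$ shows that $\{\mathcal L_t>\Lambda\}\subset\mathcal B_0\cup\dots\cup\mathcal B_d$.

We have $\mathbb P_t(\mathcal B_0)=o(1/\ell_d)$. Also $\mathbb P_t(\mathcal B_1)=\mathbb P_0(\mathcal B_1)$, because $\mathcal B_1\in\mathcal F_{t-1}$.

For $1\le i<d$, the event $\mathcal B_{i+1}$ lies in $\mathcal F_{t+i-1}$, on which $\mathbb P_t$ has density $\mathcal L^{(i)}$. By (22) and Markov's inequality,

$$\begin{aligned}\mathbb P_t\big(\mathcal B_{i+1}\setminus(\mathcal B_0\cup\dots\cup\mathcal B_i)\big)&\le\mathbb P_t\big(\mathcal B_{i+1},\ \mathcal L^{(i)}\le\ell_{d-i}^{1-\delta/2}\big)\\&\le\ell_{d-i}^{1-\delta/2}\,\mathbb P_0(\mathcal B_{i+1})\le\ell_{d-i}^{-\delta/4}\,\mathbb E_0|e_{t+i}|^2.\end{aligned}$$

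Here $\ell_{d-i}^{-\delta/4}\le\exp(-\delta\ell_d/4)=o(1/\ell_d)$. By (3), $\operatorname{avg}\mathbb E_0|e_{t+i}|^2\le c\varepsilon$. Summing over $i$ proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Put $N=2\theta\ell_d/(\kappa_d\varepsilon)$ and fix $\delta\in(0,1)$.

*Upper bound.* The escalation policy has

$$q\pi\ge(1-o(1))\frac{1-\delta}{1+\delta}\cdot\frac{\kappa_d\varepsilon}{2\ell_d}.$$

By Lemma 3, its miss probability is at most $\exp(-\theta\frac{1-\delta}{1+\delta})+d\delta+o(1)$. The policy does not depend on $\theta$, and (13) is uniform in $N$. Letting $\delta$ tend to zero sufficiently slowly with $T$ gives one sequence of policies for all $\theta$.

*Lower bound.* Take any policy in $\mathcal U_T$, and put $r^2=2(1-\delta)\ell_d$. Apply (9) to the $\mathbb P_0$-law of $e_t$. This gives a deterministic $b_t^*$ with

$$\mathbb P_0(|Ge_t-b_t^*|_{M_d}>r)\le\kappa_d\,\mathbb E_0|e_t|_H^2/r^2+1/T.$$

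Use the informed rule with these vectors. Lemma 6 and (3) give $N\bar h\le\theta/(1-\delta)+o(1)$. Since $N^2T^{1-\delta/2}n/T\to0$, Lemma 4 yields

$$\mathbb P(X\ge N,\ \tau=\infty)\ge\exp\big(-\theta/(1-\delta)\big)-o(1),$$

uniformly over $\mathcal U_T$. Let $\delta\to0$. ∎

## Appendix E: Proof of Theorem 2

Use the blind rule with the schedule of Lemma 4. By (21), under $\mathbb P_0$ the estimate $\hat x_{t|t-1}$ is the sum of two terms. One is Gaussian with bounded covariance. The other is $\sum_{s\le t}(A+BL)^{t-s}Be_s$, whose total energy is at most $c\sum_s|e_s|^2$ on every path. Therefore

$$\operatorname{avg}\mathbb P_0(a_1>s)\le c\exp(-s^2/c)+c\varepsilon/s^2. \tag{23}$$

(a) Lemma 6 with $\delta=1/2$, together with (23), gives $\bar h\le c\varepsilon/\ell_d+o(1/\ell_d)$. Apply Lemma 4.

(b) Take $\Lambda=\sqrt T$. By (20), the event $\mathcal L_t>\Lambda$ forces one of $a_1,\dots,a_d,\Xi$ to exceed $\sqrt{\ell_1}/c$. The variables $a_2,\dots,a_d$ depend only on $\omega$, so they have their nominal laws under $\mathbb P_t$. Markov's inequality and (23) give $\bar h\le c\varepsilon/\ell_1+o(1/\ell_1)$. Apply Lemma 4.

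(c) Under $\mathbb P_t$, the sum $a_1+\dots+a_d+\Xi$ is bounded by a fixed number of norms of Gaussian vectors with bounded covariance, plus a combination of the $\bar e_s$ with uniformly summable coefficients. By the triangle inequality for the sub-Gaussian norm, it has a uniform sub-Gaussian tail. With $\Lambda=\sqrt T$, (20) gives $\bar h=O(T^{-a'})$ for some $a'>0$. Apply Lemma 4 with $N=T^a$, where $0<a<\min(a',1/4)$. ∎

## Appendix F: Proof of Theorem 3

*Sufficiency.* Run the escalation policies for $d=1,\dots,D$ in parallel, with budgets $\varepsilon_d$ and independent draws. Add their watermarks. They share the innovations $\nu_k$ and the alarm rule.

Under $\mathbb P_0$ we have $\nu=\gamma$, so each component has the same law as when it runs alone. Given the past, the components are independent and symmetric, so their costs add.

To analyse component $d$, include the other components' draws for sample $k$ in $\mathcal H_k$. Their watermarks only shift $b_k$ in (7), so Appendix B applies unchanged. Let $\delta\to0$ slowly, as in Appendix D.

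*Necessity.* Fix small $\delta,\eta>0$, and put

$$e_t^{(d)}=e_t\mathbf 1_{\{\eta^2\ell_d<|e_t|^2\le\ell_d/\eta^2\}},\qquad\varepsilon_{d,T}=\frac1T\sum_t\mathbb E_0|e_t^{(d)}|_H^2.$$

For large $T$ these ranges are disjoint, so $\sum_d\varepsilon_{d,T}\le\varepsilon$.

Unless $|e_t|^2>\ell_d/\eta^2$, we have $|G(e_t-e_t^{(d)})|_{M_d}\le c\eta\sqrt{\ell_d}$. Put $s=\sqrt{2(1-\delta)}-c\eta$. Choose $b_t^*$ by applying (9) to $e_t^{(d)}$ with radius $s\sqrt{\ell_d}$. For the informed rule,

$$\mathbb P_0\big(a_1^2>2(1-\delta)\ell_d\big)\le\frac{\kappa_d\,\mathbb E_0|e_t^{(d)}|_H^2}{s^2\ell_d}+\frac{\eta^2\,\mathbb E_0|e_t|^2}{\ell_d}+\frac1T.$$

With $N=2\ell_d/(\kappa_d\varepsilon_d)$, Lemma 6 gives

$$N\bar h\le\frac{2\varepsilon_{d,T}/s^2+c\eta^2\varepsilon}{\varepsilon_d}+o(1).$$

By Lemma 4, (15) with $\theta=1$ forces $\liminf N\bar h\ge1$. Hence $\liminf\varepsilon_{d,T}\ge(\varepsilon_d-c\eta^2\varepsilon)s^2/2$. Sum over $d$ and let $\delta,\eta\to0$. ∎

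## Appendix G: Proof of Theorem 4

(a) Use the escalation policy with $d\delta\le\beta/4$. For $k<\tau$ we have $\|\nu_k\|\le r_0$. With probability at least $1-\alpha$, also $\|\gamma_k\|\le r_0$ for all $k$. On this event, (4) and the stability of $A$ give $|\tilde x_k|\le cr_0$, and then $|\Delta_k|\le cr_0$, for $k<\tau$.

Since $r_0^2\le8\ell_1+2m$, it follows that $DE\le c\ell_1X$. Lemma 3 bounds $X$ by a constant multiple of $\ell_d/\varepsilon$, except with probability $\beta/2+o(1)$.

(b) Fix a unit vector $y^\circ$ and a small constant $\rho>0$. Modify the blind rule by adding $\pm\rho\sqrt{\ell_1}\,y^\circ$ to the last sample of each intrusion, with independent fair signs. Include these signs in $\mathcal F_0$ along with $g$. Lemma 4 is unchanged.

If $d\ge2$, the only change in Lemma 5 is an extra term $\rho\sqrt{\ell_1}$ inside the bracket of (20) at $i=d$. For small $\rho$, (22) still holds with $\delta=1/2$. If $d=1$, add $\rho\sqrt{\ell_1}\,|y^\circ|_\Omega$ to $a_1$, and take $\rho|y^\circ|_\Omega\le1/2$.

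In both cases the proof of Theorem 2(a) applies with a different constant. For small enough $\theta$, the attacker makes at least $N=\lceil\theta\ell_d/\varepsilon\rceil$ intrusions without an alarm, with probability at least $1-\beta/2-o(1)$.

The sign used at sample $k$ is independent of the past, of $y_k$ and of $\zeta_k$. At least one of its two values gives $|\Delta_k|^2\ge\rho^2\ell_1$. Each intrusion therefore contributes this much distortion with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that $N$ intrusions occur and fewer than $N/4$ of them do so tends to zero. This proves (b) with $c_1=\theta\rho^2/4$. ∎
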